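\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\N}{\mathrm N}
\newcommand{\W}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}

\title{A Statistical No-Hair Theorem for Transformers:\\ The Prompt Is Lost at Every Logarithmic Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

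\begin{document}
\maketitle

\begin{abstract}
Xiang's conditional no-hair theorem says that a fixed prompt shifts the hidden state of a transformer by at most about $1/t$ in a context of length $t$. Such a shift is still visible with $O(\log t)$ bits, and in exact arithmetic the state can determine the entire input. We ask whether any decoder can read the prompt from the state. We consider pre-norm softmax transformers of any depth $L\ge2$, with generic weights and any bounded positional code. The continuation is an arbitrary text with an arbitrarily small constant rate of independent noise. We prove that, for every fixed $K$, the state stored to precision $t^{-K}$ is close in total variation to a rounded Gaussian vector. A prompt of length $P$ enters this law only through its mean, up to an error $(P/t)^{1/2}t^{\epsilon}$. Two prompts that differ in $D$ tokens can be told apart with advantage at most $Dt^{-1/2+\epsilon}$. The exponent $1/2$ is sharp, and a linear probe is asymptotically the best decoder. The proof shows that attention scrambles the low-order digits of the state. Changes of tokens arranged as a $k$-fold commutator interact at order $t^{-k}$, and Weyl differencing turns this interaction into decay of the characteristic function at all polynomial frequencies above the central-limit scale.
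\end{abstract}

\section{Introduction}
\label{sec:intro}

Picture the till of a shop at closing time. The first sale of the morning is a tiny part of the takings, much smaller than their variation from day to day. It need not be lost, however. If every later customer paid a whole number of euros, the cents in the total are exactly the cents of that first sale. A contribution can be very small and still perfectly legible. It becomes illegible only when the later sales have disturbed every digit that the shopkeeper can see.

The same distinction arises for language models. Xiang \cite{xiang} asks whether a model can still distinguish two prompts long after it has read them. That paper proves that, under a shared continuation, the two hidden states differ by $O(P(\log t)^{L-1}/t)$, and compares this with a black hole, which keeps only a few charges of what fell into it. But a bound on a norm does not limit a decoder. In the usual logarithmic-precision model of a transformer \cite{merrill}, a difference of $1/t$ can be represented. In exact arithmetic the last hidden state even determines the whole input for almost all weights, in the architectures studied in \cite{nikolaou}. Some networks really do behave like the till (Remark~\ref{rem:exception}).

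We show that generic networks do not. Store the last hidden state with $K\log_2t$ fractional bits per coordinate, for any constant $K$. The prompt is then lost in two stages. Once $t$ exceeds $P^{1+\epsilon}$, all that remains of it is one vector, the mean of the state. Once $t$ exceeds $P^{2+\epsilon}$, that vector cannot be detected either.

\paragraph{Why a central limit theorem is not enough.} Noise in the continuation moves the state by about $t^{-1/2}$, which is much more than the offset. A central limit theorem describes the state at that scale and says nothing about the digits below it. Linearising the network does not reach those digits, because the error of the linearisation is already of order $1/t$. To reach precision $t^{-K}$ we have to use the interactions between $k$ tokens for all $k$ up to a bound that grows with $K$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Only the mean survives.} At every logarithmic precision the state is approximately Gaussian in total variation, with a covariance that does not depend on the prompt (Theorem~\ref{thm:main}(a)). The text need not be stationary, and the rotary frequencies are arbitrary.
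\item \textbf{The statistical forgetting exponent is $1/2$.} No decoder separates two prompts that differ in $D$ tokens with advantage above $Dt^{-1/2+\epsilon}$ (Theorem~\ref{thm:main}(b)). Generic networks attain this rate (Proposition~\ref{prop:sharp}).
\item \textbf{Linear probes are optimal.} The best possible accuracy is a function of one signal-to-noise ratio (Corollary~\ref{cor:probe}).
\item \textbf{The mechanism.} Edits to the context do not commute, since a later token reads the earlier ones. Their iterated commutators randomise the state at finer and finer scales (Sections~\ref{sec:comm} and~\ref{sec:generic}).
\end{enumerate}

\section{Related work}
\label{sec:related}

\paragraph{Position of this paper.} Earlier work bounds the size of a token's influence, shows that hidden states can be inverted, or describes their long-context limit. We are not aware of an earlier total-variation limit theorem for the state of a deep transformer at a precision that resolves single tokens.

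\paragraph{Dilution.} Hahn \cite{hahn} bounded the influence of one token under soft attention. Barbero et al.\ \cite{barbero} and Pasten et al.\ \cite{pasten} treat causal models. The rate $(\log t)^{L-1}/t$ appears in \cite{xiang} and in \cite{horbatko}. Our Lemma~\ref{lem:size} extends it to derivatives of all orders. These bounds imply forgetting when the precision is coarser than the offset, whereas our precision is arbitrarily finer on a polynomial scale.

\paragraph{Inversion.} Morris et al.\ \cite{morris} recover prompts from next-token probabilities, and Nikolaou et al.\ \cite{nikolaou} prove generic injectivity. Our theorem is compatible with injectivity. It shows that, behind a long noisy continuation, recovering the prompt from one state takes more than $O(\log t)$ bits of that state.

\paragraph{Long-context limits.} Xu and Fang \cite{xufang} give a law of large numbers for attention on stationary inputs. Duerinckx, Geshkovski and Rossi \cite{dgr} compute the leading correlations of a causal attention model from bounds on first and second differences. Central limit theorems for attention appear in \cite{bruno,meanfield}. These results concern moments or weak convergence, which do not control a decoder that reads low-order digits.

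\paragraph{Commutators and local limit theorems.} The closest method comes from random walks on nilpotent groups. Diaconis and Hough \cite{dh} and Hough \cite{hough} bound characteristic functions there by rearranging words and applying Cauchy--Schwarz repeatedly. We borrow that idea. A transformer has no group law, and Lemma~\ref{lem:order} supplies the approximate substitute we need. Our spanning condition is an analogue of H\"ormander's \cite{hormander}. We also use Milnor's reduced Magnus expansion \cite{milnor}, the differencing argument of Babai, Nisan and Szegedy \cite{bns}, and the extraction of a fair coin from a lattice variable \cite{mcdonald}.

\section{Setup and measurement}
\label{sec:setup}

We have to specify the text, the decoder and the network.

\subsection{What to compare}

The context has $t$ tokens from a finite vocabulary $V$. The first $P$ form the prompt $x$. The last token $a_*$ is fixed. The tokens in between form the continuation. As in \cite{xiang} it is teacher-forced, so its law does not depend on the prompt.

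\begin{assumption}[Noisy continuation]\label{ass:noise}
The tokens at positions $P<n<t$ are independent, with arbitrary laws. There is a constant $\rho>0$ such that, for $t/2<n<t$, every token has probability at least $\rho$ at position $n$.
\end{assumption}

For example, take any fixed document and replace each token, with some small probability, by a uniformly random one. The decoder may know the document, the weights and the two candidate prompts. It is only the replacements that it does not see. We write $X^x$ for the random context with prompt $x$.

\subsection{What to measure}

Let $H^x\in\R^d$ be the residual stream after the last block at position $t$, and let $\mu_x=\E H^x$.

\begin{definition}[Reading at precision $t^{-K}$]
The decoder receives $[H^x]_K$, where $[h]_K=t^{-K}\lfloor t^Kh\rfloor$ coordinatewise. Its best advantage in separating $x$ from $x'$ is the total-variation distance $\TV([H^x]_K,[H^{x'}]_K)$ between the two laws.
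\end{definition}

For equally likely prompts the best accuracy is $(1+\TV)/2$. We place no limit on the decoder's computation.

\subsection{Models}\label{sec:models}

The network is a causal pre-norm transformer of depth $L\ge2$ and width $d$, with $|V|\ge d+2$. Its softmax heads have total dimension $d$. Blocks may be sequential or parallel, and the MLP has a real-analytic activation such as GELU or SiLU. The normalisation is RMSNorm,
\[
\N(h)=h\big/\sqrt{\varepsilon_{\mathrm N}+\|h\|^2/d},\qquad\varepsilon_{\mathrm N}>0 .
\]
For LayerNorm the same proofs, run in the subspace of centred vectors, apply to the centred state.

Position $n$ has an arbitrary code $\pi_n\in[-1,1]^m$. A token $a$ at that position is embedded as $e(a)+U\pi_n$, for a fixed matrix $U$ that may be zero. Queries and keys may be multiplied by matrices that depend polynomially on the code. This covers no positional encoding, bounded absolute embeddings, and rotary encodings, for which $\pi_n$ lists the cosines and sines of the angles.

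All trainable parameters, including the embeddings $e(a)$, form a vector $w$ in a fixed closed ball $\W$. Our statements hold for $w$ outside a subset of $\W$ of volume $O(t^{-c})$. The ball is arbitrary. In particular they hold with probability tending to one when any given weights receive a uniform random perturbation of any fixed radius.

\section{A statistical no-hair theorem}
\label{sec:theory}

\subsection{Setting and notation}\label{sec:notation}

\paragraph{Constants.} Positive constants $C,c$ may depend on the architecture, on $\W$ and $\rho$, and on fixed parameters such as $K$, $\epsilon$ and $k$. They never depend on $t$, $P$, the prompt, the laws of the tokens, the codes, or the point $w\in\W$. We take $t$ large. The notation $\tO$ hides powers of $\ln t$, and \emph{negligible} means $O(t^{-A})$ for every $A$. We use the inequalities of Chernoff, McDiarmid and Efron--Stein in their standard forms \cite{blm}.

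\paragraph{Soft texts.} Identify tokens with the vertices of the probability simplex in $\R^V$. A \emph{soft text} is a sequence $y=(y_1,\dots,y_{t-1})$ of points of the simplex. For $i\le t$ and $a\in V$ put $h_0(i;a)=e(a)+U\pi_i$ and
\begin{equation}\label{eq:model}
\begin{aligned}
u_l(i;a)&=\frac1i\,F_l\big(h_{l-1}(i;a),h_{l-1}(i;a),\pi_i,\pi_i\big)
+\frac1i\sum_{n<i}\sum_{b\in V}y_n(b)\,F_l\big(h_{l-1}(i;a),h_{l-1}(n;b),\pi_i,\pi_n\big),\\
h_l(i;a)&=G_l\big(h_{l-1}(i;a),u_l(i;a)\big).
\end{aligned}
\end{equation}
Here $F_l$ lists, for each head, the exponential of the logit and its product with the value vector. The map $G_l$ forms the softmax quotients and applies the rest of the block. On an ordinary text, $h_l(i;a)$ is the state that position $i$ would have if it held the token $a$. Thus $H(y)=h_L(t;a_*)$ extends the network smoothly, and $H^x=H(X^x)$.

A \emph{move} is a difference $\sigma=a-b$ of two distinct tokens. We write $\partial_{n,\sigma}$ for the derivative in $y_n$ along $\sigma$, and $\partial_n$ when the move does not matter.

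\paragraph{Boundedness and analyticity.} By induction on $l$, the states and the averages $u_l$ lie in fixed compact convex sets on which the softmax denominators are bounded below. On these sets $F_l$ and $G_l$ are real-analytic jointly in their arguments and in $w\in\W$. They therefore extend holomorphically to a neighbourhood, with bounded derivatives of each order. Since \eqref{eq:model} only takes averages, a second induction shows that a small complex change of $w$, of size $r$, changes every state and average by at most $Cr$. Hence all states are bounded and holomorphic on one complex neighbourhood $\mathcal U$ of $\W$, independent of $t$ and $y$.

\subsection{Dilution to all orders}

We need two facts about the joint influence of $k$ tokens. For late tokens it has size $t^{-k}$. For nearby tokens it depends, to leading order, only on the order in which they occur.

\begin{lemma}[Size of interactions]\label{lem:size}
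For $k,l\ge1$, positions $n_1\le\dots\le n_k$, every soft text and every $w\in\mathcal U$,
\[
\|\partial_{n_1}\cdots\partial_{n_k}h_l(i;a)\|\le C\,\frac{\Lambda^{k(l-1)}}{i\,n_2\cdots n_k},\qquad\Lambda=1+\ln\frac{t}{n_1}.
\]
The derivative vanishes unless $i>n_k$. In particular it is $O(t^{-k})$ if $n_1>t/2$.
\end{lemma}
\begin{proof}
The vanishing is causality. Put $p=(n_1\cdots n_k)^{-1}$, so that the claimed bound is $C\Lambda^{k(l-1)}p\cdot(n_1/i)$. We use induction on $l$, for all $k$ together. The chain rule expresses a derivative of $F_l$ or $G_l$ as a sum, over partitions of the $k$ derivatives, of products of derivatives of the arguments. Each part contributes a ratio like $n_1/i$, which is at most $1$. We keep this ratio only for the part that contains $\partial_{n_1}$.

\emph{No derivative falls on a coefficient $y_n(b)$.} These terms vanish for $l=1$. For $l\ge2$ the term with key $n\le i$ is at most
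\[
C\Lambda^{k(l-2)}\,p\,\Big(\frac{n_1}{i}+\mathbf 1\{n>n_1\}\frac{n_1}{n}\Big),
\]
according to whether $\partial_{n_1}$ acts on the query or on the key. The average over $n$ is at most $C\Lambda^{k(l-2)+1}p\,n_1/i$.

\emph{A derivative $\partial_{n_j}$ falls on $y_{n_j}(b)$.} No second derivative can do so, and there are $O(1)$ such terms. Up to the power of $\Lambda$, each is at most $Ci^{-1}(p\,n_j)(n_1/n_j)$. Indeed, if $j=1$ the last factor is $1$. Otherwise it bounds the ratio of the part containing $\partial_{n_1}$, which is $n_1/i$ or $n_1/n_j$.

This proves the bound for $u_l$. The chain rule for $G_l$ gives it for $h_l$.
\end{proof}

Let $\eta\ge1/t$. Call two positions $i,i'\in(t/2,t]$ \emph{close} if $|i-i'|\le\eta t$ and $\|\pi_i-\pi_{i'}\|\le\eta$. A \emph{cluster} is a set $J\subset(t/2,t)$ of pairwise close positions.

\begin{lemma}[Only the order matters]\label{lem:order}
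Let $n_1<\dots<n_k$ and $n'_1<\dots<n'_k$ lie in a cluster $J$. For all moves $\sigma_j$, every soft text and every $w\in\W$,
\[
\|\partial_{n_1,\sigma_1}\cdots\partial_{n_k,\sigma_k}H-\partial_{n'_1,\sigma_1}\cdots\partial_{n'_k,\sigma_k}H\|\le C\eta\,t^{-k}.
\]
\end{lemma}
\begin{proof}
Write $\partial$ and $\partial'$ for the two operators. We prove by induction on $l$, for all $k\ge0$, that
\[
\|\partial h_l(i;a)-\partial'h_l(i';a)\|\le C\eta t^{-k}
\]
whenever $i,i'$ are close, $i>n_k$ and $i'>n'_k$. For $k=0$ the last two conditions are absent. The case $l=0$ is clear. To compare $\partial u_l(i;a)$ with $\partial'u_l(i';a)$, split the terms as in Lemma~\ref{lem:size}.

\emph{No derivative falls on a coefficient.} Each summand is $O(t^{-k})$ before the division by $i$. Discard the self-attention term and the $O(\eta t)$ keys that lie in $[\min J,\max J]$ or between $i$ and $i'$, and replace $1/i$ by $1/i'$. This costs $O(\eta t^{-k})$. A remaining key $n<\min J$ has a state that neither operator affects. For a remaining key $n>\max J$, the induction hypothesis applies to the pair $(n,n)$ and to every subset of the derivatives. For the query it applies to the pair $(i,i')$. So corresponding products in the chain rule differ by $O(\eta t^{-k})$, and so do their averages.

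\emph{The $j$-th derivative falls on a coefficient.} The two terms have keys $n_j$ and $n'_j$ and the same coefficients $\sigma_j(b)$. In both, the state of the key is affected only by the derivatives with index below $j$. The hypothesis for the pairs $(n_j,n'_j)$ and $(i,i')$ shows that the terms differ by $O(t^{-1}\cdot\eta t^{-(k-1)})$.

The chain rule for $G_l$ completes the step. Finally take $l=L$ and $i=i'=t$.
\end{proof}

\subsection{Commutators scramble the state}\label{sec:comm}

Fix $\epsilon\in(0,1/4]$ and assume $P\le t^{1-\epsilon}$. Fix also an order $k\ge1$ and a number $\gamma\in(0,\epsilon/2]$, and put
\[
\delta=\frac{\gamma}{10k(m+1)},\qquad\eta=t^{-\gamma/(m+1)}=t^{-10k\delta}.
\]
By the pigeonhole principle there is a cluster $J$ with $|J|\ge c\eta^{m+1}t=ct^{1-\gamma}$. Fix one, independently of $w$, and let $n_1<\dots<n_k$ be its first elements. Define a linear map on tensor products of moves by
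\[
\Psi_y(\sigma_1\otimes\dots\otimes\sigma_k)=t^k\,\partial_{n_1,\sigma_1}\cdots\partial_{n_k,\sigma_k}H(y).
\]
Fix a reference prompt $x_0$ and let $\Psi=\E\Psi_{X^{x_0}}$. By Lemma~\ref{lem:size}, $\Psi$ is a bounded holomorphic function of $w\in\mathcal U$.

The same lemma, with $k+1$ derivatives, shows that changing one position of $y$ changes $\Psi_y$ by $\tO(1/t)$. McDiarmid's inequality gives $\|\Psi_{X^{x_0}}-\Psi\|\le t^{-1/4}$ except with negligible probability. Changing the prompt and $\sqrt t$ further positions adds $\tO(t^{-\epsilon})$. Both errors are $O(\eta)$. Lemma~\ref{lem:order} now gives the following, for every prompt $x$ and except with negligible probability. Every soft text $y$ that differs from $X^x$ in at most $\sqrt t$ positions satisfies
\begin{equation}\label{eq:frozen}
t^k\,\partial_{n'_1,\sigma_1}\cdots\partial_{n'_k,\sigma_k}H(y)=\Psi(\sigma_1\otimes\dots\otimes\sigma_k)+O(\eta)
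\end{equation}
for all moves $\sigma_j$ and all $n'_1<\dots<n'_k$ in $J$.

\begin{definition}[Bracket]
With $[\sigma,\tau]=\sigma\otimes\tau-\tau\otimes\sigma$, the bracket of $k$ moves is
\[
B(\sigma_1,\dots,\sigma_k)=\Psi\big([\sigma_1,[\sigma_2,\dots,[\sigma_{k-1},\sigma_k]\dots]]\big)\in\R^d .
\]
For $k=1$ it is $B(\sigma)=\Psi(\sigma)$.
\end{definition}

\begin{proposition}[One bracket removes one frequency]\label{prop:one}
Let $\xi\in\R^d$. Suppose that there are moves $\sigma_1,\dots,\sigma_k$ and an integer $1\le M\le t^{1/2-\gamma}$ such that
\[
\|\xi\|(M/t)^k\le t^{\delta}\qquad\text{and}\qquad\dist(\beta,2\pi\Z)\ge t^{-2\delta},\quad\text{where }\beta=(M/t)^k\,\xi\cdot B(\sigma_1,\dots,\sigma_k).
\]
Then $\E e^{\ii\xi\cdot H^x}$ is negligible, uniformly in $\xi$, $x$ and $w$.
\end{proposition}
\begin{proof}
\emph{Step 1: a coin that changes $M$ tokens.} Fix a move $a-b$ and a block of $\lceil M^2/\rho\rceil$ consecutive elements of $J$. By Assumption~\ref{ass:noise} we can sample each token by first declaring its position \emph{free} with probability $2\rho$, and choosing fairly between $a$ and $b$ if it is free. With probability at least $1/2$ the block has at least $M^2$ free positions. Sample the first $M^2$ of them by drawing a uniform ordering and an independent count $S\sim\mathrm{Bin}(M^2,1/2)$, and giving $a$ to the first $S$ positions in that ordering.

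Let $q(s)=\min\{\Pr(S=s),\Pr(S=s+M)\}$. Its total mass is positive for each $M$ and has a positive limit by the de Moivre--Laplace theorem, so it is at least $c$. The law of $S$ dominates $\frac12(q(s)+q(s-M))$. We can therefore arrange that, with probability at least $c$, $S=S_0+M\omega$ for a fair bit $\omega$ independent of $S_0$. In that case the block \emph{holds a coin}: given everything else, $\omega$ changes $M$ specified positions from $b$ to $a$.

\emph{Step 2: gadgets.} Consider the group word
\[
\mathsf w=(g_1,(g_2,\dots,(g_{k-1},g_k)\dots)),\qquad(g,g')=gg'g^{-1}g'^{-1},
\]
with $\mathsf w=g_1$ for $k=1$. A \emph{gadget} is a run of consecutive blocks, one for each letter of $\mathsf w$, where a letter $g_j^{\pm1}$ uses the move $\sigma_j$. It is \emph{live} if all its blocks hold coins and there are bits $z_1,\dots,z_k$ such that every letter $g_j$ has $\omega=z_j$ and every letter $g_j^{-1}$ has $\omega=1-z_j$. A gadget is live with probability at least $c$. Given that it is, the bits $z_j$ are independent and fair.

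Place $\lceil t^{5\delta}\rceil$ gadgets one after another. They fit in $J$, since $5\delta\le\gamma/2$ and so they use $O(t^{1-3\gamma/2})$ positions. Condition on all the randomness except the bits $z_{r,j}$ of the live gadgets $r=1,\dots,R$. The text is then an affine function $y(z)$ of $z\in\{0,1\}^{R\times k}$, which we extend to the solid cube. Only $O(RM)\le\sqrt t$ positions vary. Outside a negligible set of conditionings, $R\ge ct^{5\delta}$ and \eqref{eq:frozen} holds on the whole cube. Fix such a conditioning and put $f(z)=\xi\cdot H(y(z))$.

\emph{Step 3: different gadgets do not interact at order $k$.} We claim that
\begin{equation}\label{eq:diagonal}
\frac{\partial^kf}{\partial z_{r_1,1}\cdots\partial z_{r_k,k}}=\beta\,\mathbf 1\{r_1=\dots=r_k\}+O(t^{\delta}\eta).
\end{equation}
The operator $\partial/\partial z_{r,j}$ is a sum over the letters $g_j^{\pm1}$ of gadget $r$, each contributing $M$ derivatives $\pm\partial_{n,\sigma_j}$. By \eqref{eq:frozen}, the left side of \eqref{eq:diagonal} is $(M/t)^k\,\xi\cdot\Psi(T)+O(t^\delta\eta)$. Here $T$ is the signed sum, over all choices of one letter $g_j^{\pm1}$ in gadget $r_j$ for each $j$, of the tensor product of the moves in their left-to-right order.

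To compute $T$, take non-commuting variables $Y_1,\dots,Y_k$ and set every monomial with a repeated variable to zero. In gadget $r$, replace $g_j^{\pm1}$ by $1\pm Y_j$ if $r_j=r$, and by $1$ otherwise. Then $T$ is the degree-$k$ part of the product of all these factors, with $\sigma_j$ substituted for $Y_j$. Since $1-Y_j=(1+Y_j)^{-1}$, each gadget evaluates the group word $\mathsf w$.

Now $\mathsf w$ becomes trivial as soon as one generator is set to $1$. If the $r_j$ are not all equal, every gadget therefore gives $1$, and $T=0$. If they are all equal, apply repeatedly the identity
\[
(1+Y_j)(1+Z)(1-Y_j)(1-Z)=1+Y_jZ-ZY_j,
\]
which holds when every monomial of $Z$ contains $Y_k$. It gives $T=[\sigma_1,[\sigma_2,\dots,\sigma_k]]$, and \eqref{eq:diagonal} follows.

\emph{Step 4: differencing.} Let $z'$ be an independent copy of $z$. For $I\subset\{1,\dots,k\}$ let $z^I$ take its columns in $I$ from $z'$ and the others from $z$. Put $\Box f=\sum_I(-1)^{k-|I|}f(z^I)$. One application of Cauchy--Schwarz per column gives
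\[
|\E e^{\ii f(z)}|^{2^k}\le\E e^{\ii\Box f}.
\]
The difference $\Box f$ is the integral, over $[0,1]^k$, of the mixed derivative along the $k$ columns of $z'-z$. By \eqref{eq:diagonal},
\[
\Box f=\beta\sum_{r=1}^R\zeta_r+\varrho,\qquad\zeta_r=\prod_{j=1}^k(z'_{r,j}-z_{r,j}),\qquad|\varrho|\le CR^kt^\delta\eta\le t^{-\delta}.
\]
The $\zeta_r$ are independent, and
\begin{equation}\label{eq:factor}
0\le\E e^{\ii\beta\zeta_r}=1-2^{-k}(1-\cos\beta)\le1-ct^{-4\delta}.
\end{equation}

\emph{Step 5: the remainder.} Dropping $\varrho$ would leave an error $t^{-\delta}$, which is not negligible. We use instead that $\varrho$ has low degree. Fix $A$. By Lemma~\ref{lem:size}, the Taylor remainder of $f$ of order $q$ on the cube is at most $C_q\|\xi\|(RM/t)^q\le C_qt^{k+\delta-q/2}$. So $f$, and hence $\varrho$, is within $O(t^{-A})$ of a polynomial of bounded degree. Since $|\varrho|\le t^{-\delta}$, truncating the exponential series shows that $e^{\ii\varrho}$ is within $O(t^{-A})$ of a polynomial $Q(z,z')$ of bounded degree.

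Expand $Q$ in Walsh characters. There are $t^{O(1)}$ terms, with coefficients at most $\max|Q|\le2$. Each character involves $O(1)$ rows $r$. Its expectation against $e^{\ii\beta\sum\zeta_r}$ factorises over the rows, and by \eqref{eq:factor} has modulus at most $(1-ct^{-4\delta})^{R-O(1)}\le e^{-c't^\delta}$. Hence $\E e^{\ii\Box f}=O(t^{-A})$. As $A$ was arbitrary, the proposition follows.
\end{proof}

\subsection{Generic weights have enough brackets}\label{sec:generic}

It suffices to check the brackets at a few explicit weights, because an analytic function that is not small at one point is rarely very small. The following standard lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Small values are rare]\label{lem:sublevel}
Given $C_0,c_0>0$, there are $C,c>0$ with the following property. If $f$ is holomorphic on $\mathcal U$, real at real points, bounded by $C_0$, and $\max_\W|f|\ge c_0$, then $\mathrm{vol}\{w\in\W:|f(w)|\le s\}\le Cs^c$ for $0<s\le1$.
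\end{lemma}

In all our examples the queries, MLPs and biases are zero and the normalisation gains are $1$. Attention is then uniform, and block $l$ adds $A_l$ times the running mean of $\N(h_{l-1})$, where $A_l=W_OW_V$ can be any $d\times d$ matrix. The examples needed for a given $K$ lie in a bounded set. We enlarge $\W$ to contain it, which only strengthens our statements. Throughout, $v$ is a fixed unit vector in $\R^d$.

\begin{lemma}[Non-degeneracy]\label{lem:generic}
In the setting of Section~\ref{sec:comm}, each of the following holds for $w$ outside a set of volume $Ct^{-c}$.
\begin{enumerate}
\item[(a)] For every $\xi$ there are moves with $|\xi\cdot B(\sigma_1,\dots,\sigma_k)|\ge t^{-\delta}\|\xi\|$.
\item[(b)] Let $k=1$. For a constant $\epsilon_0\in(0,\delta/2]$ and every $\xi$ with $t^{1-\epsilon_0}\le\|\xi\|\le t^{1+\epsilon_0}$, there is a move with $\dist(\xi\cdot B(\sigma)/t,2\pi\Z)\ge t^{-2\delta}$.
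\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tilde e(b)=e(b)+U\pi_{n_1}$. These vectors can be chosen freely.

(a) Let $f(w)=\det\sum BB^\top$, where the sum runs over all $k$-tuples of moves. It is bounded and holomorphic. Where $f\ge t^{-\delta}$, the smallest eigenvalue of the matrix is at least $ct^{-\delta}$, which implies (a). By Lemma~\ref{lem:sublevel} it is enough to find weights with $f\ge c$.

For $k=1$ take $A_1=I$ and all other $A_l=0$. Then, for every text,
\begin{equation}\label{eq:firstorder}
B(a-b)=\N(\tilde e(a))-\N(\tilde e(b)).
\end{equation}
These vectors span $\R^d$ if the $\tilde e(b)$ include $0$ and the standard basis.

For $k\ge2$ take $A_1=\kappa vv^\top$ with $0<\kappa\le1$, $A_2=I$, and all other $A_l=0$. Then $h_1$ is affine in $y$, and
\[
H(y)=h_1(t;a_*)+\frac1t\N(h_1(t;a_*))+\frac1t\sum_{n<t}\sum_by_n(b)\,\N(h_1(n;b)).
\]
Define linear maps on $\R^V$ by
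\[
\lambda(\sigma)=\sum_b\sigma(b)\,v\cdot\N(\tilde e(b)),\qquad g(\sigma)=\sum_b\sigma(b)\,(\partial_v^{k-1}\N)(\tilde e(b)).
\]
For $i>n_j$ we have $\partial_{n_j,\sigma}h_1(i;b)=\kappa(\lambda(\sigma)+O(\eta))\,v/i$. The terms of $\Psi_y$ in which all $k$ derivatives act on $h_1$ add up to $O(\kappa^k)$. In the only other non-zero term, the last derivative acts on $y_{n_k}$. Since $h_1(n_k;b)=\tilde e(b)+O(\kappa+\eta)$, we get, uniformly in $y$,
\[
\Psi_y(\sigma_1\otimes\dots\otimes\sigma_k)=\kappa^{k-1}\Big[(t/n_k)^{k-1}\lambda(\sigma_1)\cdots\lambda(\sigma_{k-1})\,g(\sigma_k)+O(\kappa+\eta)\Big].
\]
Let $\sigma,\tau\in\R^V$ have coordinate sum zero, with $\lambda(\sigma)=1$ and $\lambda(\tau)=0$. In the expansion of $[\sigma,[\sigma,\dots,[\sigma,\tau]]]$ only the word ending in $\tau$ contributes to the main term. Hence
\begin{equation}\label{eq:example}
B(\sigma,\dots,\sigma,\tau)=\kappa^{k-1}\big[(t/n_k)^{k-1}g(\tau)+O(\kappa+\eta)\big].
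\end{equation}

The $d+2$ functions consisting of $1$, $v\cdot\N$ and the coordinates of $\partial_v^{k-1}\N$ are linearly independent on $\R^d$. To see this, take a linear relation and let the argument go to infinity along $\pm v$. The derivatives tend to $0$ and $v\cdot\N$ tends to $\pm\sqrt d$, so the first two coefficients vanish. What remains is $\partial_v^{k-1}(\xi\cdot\N)=0$ for some $\xi$. On every line parallel to $v$, the function $\xi\cdot\N$ is then a bounded polynomial whose limits at the two ends are opposite. It is therefore zero, and $\xi=0$.

As $|V|\ge d+2$, we can thus choose the $\tilde e(b)$ so that $\sigma\mapsto(\sum_b\sigma(b),\lambda(\sigma),g(\sigma))$ maps onto $\R^{d+2}$. Then $g(\tau)$ in \eqref{eq:example} can be any standard basis vector. Fix $\kappa$ small. The vectors \eqref{eq:example} are bounded linear combinations of brackets of moves, so $f\ge c$ for large $t$.

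(b) Fix distinct tokens $b_0,\dots,b_{d+1}$. Let $\mathbf B$ be the $(d+1)\times d$ matrix with rows $B(b_j-b_0)$. For $\nu\in\Z^{d+1}\setminus\{0\}$ let $f_\nu(w)=\det[\mathbf B\,|\,\nu]/\|\nu\|$. Choose $j$ with $|\nu_j|$ maximal. In \eqref{eq:firstorder} take $\tilde e(b_0)=\tilde e(b_j)=0$, and let the other $d$ embeddings be the standard basis. At these weights $|f_\nu|\ge c$.

By Lemma~\ref{lem:sublevel}, the set where $|f_\nu|\le t^{-\delta}$ has volume at most $Ct^{-c_1\delta}$, with $C$ and $c_1$ independent of $\nu$. Put $\epsilon_0=\min\{\delta/2,\,c_1\delta/(4d+4)\}$ and remove these sets for all $\|\nu\|\le t^{2\epsilon_0}$. Their total volume is $O(t^{-c_1\delta/2})$.

Suppose that (b) fails at a remaining $w$. Then $\mathbf B\xi/t=2\pi\nu+O(t^{-2\delta})$ for some $\xi$ in the stated range and some integer vector with $\|\nu\|\le t^{2\epsilon_0}$. If $\nu\ne0$, then $f_\nu=O(t^{-2\delta})$, a contradiction. If $\nu=0$, note that the $d\times d$ minors of $\mathbf B$ are, up to sign, among the $f_{\nu'}$, so they exceed $t^{-\delta}$ in modulus. This gives $\|\mathbf B\xi\|/t\ge ct^{-\delta-\epsilon_0}$, again a contradiction.
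\end{proof}

\begin{proposition}[No structure below the noise scale]\label{prop:fourier}
Let $\epsilon\in(0,1/4]$, $K\ge1$ and $P\le t^{1-\epsilon}$. For $w$ outside a set of volume $Ct^{-c}$, the characteristic function $\E e^{\ii\xi\cdot H^x}$ is negligible, uniformly over all prompts $x\in V^P$ and all $\xi$ with
\[
t^{1/2+\epsilon}\le\|\xi\|\le t^K .
\]
\end{proposition}
\begin{proof}
First take $k=1$ and $\gamma=\epsilon/2$. Lemma~\ref{lem:generic}(b) and Proposition~\ref{prop:one} with $M=1$ cover the range $t^{1-\epsilon_0}\le\|\xi\|\le t^{1+\epsilon_0}$.

Now take $\gamma=\epsilon_0/2$ and any $k\le K+2$. Let $C_k\ge1$ bound the norms of the brackets of order $k$. For
\begin{equation}\label{eq:range}
t^{k(1/2+\gamma)}\le\|\xi\|\le t^k/C_k
\end{equation}
put $M=\lfloor t\,(C_k\|\xi\|)^{-1/k}\rfloor$. Then $1\le M\le t^{1/2-\gamma}$ and $2^{-k}\le C_k\|\xi\|(M/t)^k\le1$. The moves from Lemma~\ref{lem:generic}(a) give $ct^{-\delta}\le|\beta|\le1$, so Proposition~\ref{prop:one} applies.

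The range \eqref{eq:range} for $k=1$ contains $[t^{1/2+\epsilon},t^{1-\epsilon_0}]$, and the range for $k=2$ starts at $t^{1+\epsilon_0}$. From $k=2$ on, consecutive ranges overlap, because $(k+1)(1/2+\gamma)<k$ when $\gamma<1/6$. We have removed finitely many exceptional sets, none of which depends on $x$ or $\xi$.
\end{proof}

\subsection{The no-hair theorem}

One more standard lemma passes from Fourier decay to total variation. Its proof is also in Appendix~\ref{app:proofs}. Fix a Schwartz function $\psi$ on $\R^d$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Write $\psi_s(h)=s^{-d}\psi(h/s)$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $t^{-1}\le s\le t^{-1/2}$. Suppose that the random vectors $Z,Z'$ lie in a fixed ball except with negligible probability, and that their characteristic functions are negligible for $1/s\le\|\xi\|\le t^{K+d+3}$. Then
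\[
\TV([Z]_K,[Z']_K)\le\|(\law Z-\law Z')*\psi_s\|_1+O(1/t).
\]
For any two coupled random vectors, the norm on the right is at most $C\,\E\|Z-Z'\|/s$.
\end{lemma}

\begin{theorem}[Statistical no-hair theorem]\label{thm:main}
Fix an architecture as in Section~\ref{sec:models}, a ball of weights $\W$, and numbers $\rho>0$, $K\ge2$ and $\epsilon\in(0,1/4]$. There are $C,c>0$ with the following property. Let $t\ge C$ and $1\le P\le t^{1-\epsilon}$, and let the continuation satisfy Assumption~\ref{ass:noise}. Then for all $w\in\W$ outside a set of volume $Ct^{-c}$:
\begin{enumerate}
\item[(a)] \emph{Only the mean survives.} There is a covariance matrix $\Sigma$, with eigenvalues in $[t^{-1-\epsilon},t^{-1+\epsilon}]$, such that for every prompt $x\in V^P$,
\[
\TV\big([H^x]_K,[\Gamma^x]_K\big)\le t^{\epsilon}\sqrt{P/t},\qquad\Gamma^x\sim\mathcal N(\mu_x,\Sigma).
\]
\item[(b)] \emph{The mean fades.} For all prompts $x,x'\in V^P$ that differ in $D$ positions,
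\[
\TV\big([H^x]_K,[H^{x'}]_K\big)\le t^{\epsilon}\,D/\sqrt t .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\epsilon'=\epsilon/(3d+10)$ and $s=t^{-1/2-2\epsilon'}$. Apply Proposition~\ref{prop:fourier} with $\epsilon'$ and $K+d+3$, and fix $w$ outside its exceptional set. Every $H^x$ then satisfies the hypotheses of Lemma~\ref{lem:smooth}. Couple all prompts through the same continuation.

(b) Lemma~\ref{lem:size} gives $\|H^x-H^{x'}\|=\tO(D/t)$. Lemma~\ref{lem:smooth} gives the claim.

(a) \emph{The covariance.} Let $\Sigma=\operatorname{Cov}H^{x_0}$. Each token changes $H$ by $\tO(1/t)$, so $\|\Sigma\|=\tO(1/t)$ by Efron--Stein. Also $|\E e^{\ii\xi\cdot H^{x_0}}|\ge1-\xi^\top\Sigma\xi/2$. Taking $\|\xi\|=t^{1/2+\epsilon'}$ shows that $\Sigma\succeq t^{-1-2\epsilon'}I$. Hence the Gaussians $\Gamma^x$ also satisfy the hypotheses of Lemma~\ref{lem:smooth}.

\emph{The reference prompt.} Write
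\[
H^{x_0}=\mu_{x_0}+\sum_nH_n+H_{\mathrm{rem}},\qquad H_n=\E[H^{x_0}\mid X^{x_0}_n]-\mu_{x_0}.
\]
The $H_n$ are independent, centred and $\tO(1/t)$, and $H_{\mathrm{rem}}$ is uncorrelated with them. Let $\E_n$ average over token $n$. Orthogonality in the Hoeffding decomposition and Lemma~\ref{lem:size} with $k=2$ give
\[
\E\|H_{\mathrm{rem}}\|^2\le\sum_{n<n'}\E\|(1-\E_n)(1-\E_{n'})H^{x_0}\|^2=\tO\Big(\sum_{n<n'}\frac1{t^2n'^2}\Big)=\tO(t^{-2}).
\]
Now drop $H_{\mathrm{rem}}$, replace the $H_n$ one at a time by Gaussians with the same covariances, and restore the covariance of $H_{\mathrm{rem}}$. For $\|\xi\|\le2/s$ this gives
\[
\big|\E e^{\ii\xi\cdot H^{x_0}}-\E e^{\ii\xi\cdot\Gamma^{x_0}}\big|=\tO\Big(\frac{\|\xi\|}{t}+\frac{\|\xi\|^3}{t^2}+\frac{\|\xi\|^2}{t^2}\Big)\le t^{-1/2+7\epsilon'}.
\]
By Fourier inversion, $(\law H^{x_0}-\law\Gamma^{x_0})*\psi_s$ is uniformly $O(s^{-d}t^{-1/2+7\epsilon'})$. Outside the ball of radius $t^{-1/2+\epsilon'}$ around $\mu_{x_0}$ its $L^1$ norm is negligible, by McDiarmid's inequality, Gaussian tails and the decay of $\psi$. Therefore
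\begin{equation}\label{eq:clt}
\|(\law H^{x_0}-\law\Gamma^{x_0})*\psi_s\|_1\le Ct^{-1/2+(3d+7)\epsilon'}.
\end{equation}

\emph{Other prompts.} Let $\Delta=H^x-H^{x_0}$. By Lemma~\ref{lem:size} with $k=2$, the token at position $n>P$ changes $\Delta$ by $\tO(P/(tn))$. Efron--Stein gives $\E\|\Delta-\E\Delta\|^2=\tO(P/t^2)$. After convolution with $\psi_s$, the laws of $H^x$ and $H^{x_0}+\E\Delta$ are thus within $\tO(\sqrt P/(ts))$ in $L^1$. The bound \eqref{eq:clt} is invariant under translation, and $\Gamma^{x_0}+\E\Delta$ has the law of $\Gamma^x$. The triangle inequality and Lemma~\ref{lem:smooth} finish the proof.
\end{proof}

The exceptional set does not depend on the prompts. The conclusion therefore covers prompts chosen by an adversary who knows the weights.

\begin{corollary}[Linear probes are optimal]\label{cor:probe}
For $w$ as in Theorem~\ref{thm:main} and two equally likely prompts $x,x'$, the best accuracy of a decoder that reads $[H]_K$ is
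\[
\Phi\Big(\tfrac12\big\|\Sigma^{-1/2}(\mu_x-\mu_{x'})\big\|\Big)+O\big(t^\epsilon\sqrt{P/t}\big),
\]
where $\Phi$ is the standard normal distribution function. A linear threshold attains it up to the same error.
\end{corollary}
\begin{proof}
The main term is the optimal accuracy for $\Gamma^x$ against $\Gamma^{x'}$, which a half-space attains. Rounding cannot increase it. Rounding moves a Gaussian across the boundary of the half-space with probability $O(t^{-K+(1+\epsilon)/2})$. Now apply Theorem~\ref{thm:main}(a).
\end{proof}

This supports the use of a signal-to-noise ratio as the measure of decodability in \cite{xiang}. The signal is the mean offset, as there. The noise is the full covariance of the state given its last token.

\begin{remark}[One fixed network]\label{rem:ae}
Fix $P$ and an infinite continuation in which every token has probability at least $\rho$ at every position. Consider the fraction of $t\in[2^j,2^{j+1})$ for which $w$ is exceptional for some last token. Its integral over $\W$ is $O(2^{-cj})$, which is summable in $j$. So for almost every $w$, and each $K$ and $\epsilon$, the conclusions of Theorem~\ref{thm:main} hold for all $t$ outside a set of density zero.
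\end{remark}

\subsection{The bound is attained}

The lower bound uses a nonlinear version of the relay model of \cite{xiang} as its example.

\begin{proposition}[The exponent $1/2$ is exact]\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, let $x'$ be obtained from $x$ by changing $D\ge1$ occurrences of a token $b$ into a token $a$. For $w$ outside a set of volume $Ct^{-c}$, which may depend on the pair,
\[
\TV\big([H^x]_K,[H^{x'}]_K\big)\ge c\min\big\{1,\;t^{-\epsilon}D/\sqrt t\big\}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:size}, the function
\[
f(w)=\frac{t}{D(\ln t)^{L-1}}\;v\cdot(\mu_{x'}-\mu_x)
\]
is bounded and holomorphic on $\mathcal U$. Take $A_l=vv^\top$ in every block, $e(a)=v$, and all other embeddings zero. The states of the two runs then differ by $\Delta_l(i)\,v$ for scalars $\Delta_l(i)$. On bounded sets $\partial_v(v\cdot\N)\ge c$. By induction all $\Delta_l(i)$ are non-negative, and
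\[
\Delta_l(i)\ge\frac ci\sum_{n\le i}\Delta_{l-1}(n),\qquad\sum_{n\le P}\Delta_0(n)=D .
\]
Iterating,
\[
\Delta_L(t)\ge\frac{c^LD}{t}\sum_{P\le i_1\le\dots\le i_{L-1}\le t}\frac1{i_1\cdots i_{L-1}}\ge\frac{c^LD}{t}\,\frac{(\ln(t/P))^{L-1}}{(L-1)!}.
\]
Since $\ln(t/P)\ge\epsilon\ln t$, we have $f\ge c$ at these weights. By Lemma~\ref{lem:sublevel}, the gap $g=|v\cdot(\mu_{x'}-\mu_x)|$ is at least $Dt^{-1-\epsilon/2}$ outside a set of volume $Ct^{-c}$.

Let $r=t^{-1/2+\epsilon/2}$. By McDiarmid's inequality, $v\cdot[H^x]_K$ is within $r$ of $v\cdot\mu_x$ except with negligible probability, and likewise for $x'$. If $g>2r$, the two laws are almost disjoint. Otherwise both are essentially supported in one interval of length $4r$, so $g\le4r\,\TV+O(t^{-2})$. In either case the claim follows.
\end{proof}

A one-word change is therefore detectable with advantage $t^{-1/2+o(1)}$ at every precision $K\ge2$. Taking $D=P$ shows that, up to factors $P^{o(1)}$, the context length at which all prompts of length $P$ become indistinguishable is $P^2$.

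\begin{remark}[Exceptional networks keep their hair]\label{rem:exception}
The exceptional set cannot be removed. Let $d\ge4$ and $U=0$, let $v_0,\dots,v_3$ be orthonormal, and let the continuation be uniform. Label half of the tokens $+1$ and half $-1$, and embed them as $v_0\pm v_1$. Let block~1 write the running mean $\ell_n$ of the labels along $v_2$. Let block~2 write along $v_3$ the running mean of
\[
v_0\cdot\N(h_1(n))=\varphi(\ell_n),\qquad\varphi(\ell)=\big(\varepsilon_{\mathrm N}+(2+\ell^2)/d\big)^{-1/2},
\]
and let later blocks write nothing. Then $t(\varphi(0)-v_3\cdot H)$ is within constant factors of $\sum_{n\le t}\ell_n^2$. After a prompt with alternating labels this sum has expectation $O(\ln t)$. After a constant prompt it is at least $P$. Two prompts of length $\lceil\ln^2t\rceil$ are thus separated with accuracy tending to one at precision $t^{-2}$, although their offset is $\tO(1/t)$. So no argument from the size of the offset alone can prove Theorem~\ref{thm:main}.
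\end{remark}

\section{Discussion and conclusion}

Forgetting in a generic transformer has two causes. Dilution makes the offset of a prompt smaller than the fluctuations of the state. Interactions between later tokens then randomise the digits in which the offset could still be read. Together they give the no-hair analogy a statistical meaning: the law of the state depends on the prompt through $d$ numbers, and these sink below the noise once $t$ passes $P^2$.

The result has limits. It is asymptotic, and its constants are not explicit, so it does not explain the exponents measured on trained models in \cite{xiang}. It concerns one hidden state, not the key--value cache, which still contains the prompt. The continuation is teacher-forced, whereas freely generated text can carry the prompt by itself. Our examples use value maps of full rank, so grouped-query attention would need different ones.

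The main open question is how much precision is needed to recover the prompt. We have shown that $O(\log t)$ bits are not enough, while for an injective network some finite number is. It is natural to ask whether the prompt stays hidden until the number of bits read approaches the entropy of the continuation.

\appendix
\section{Proofs of the two analytic lemmas}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sublevel}}

There is an integer $q$ such that every admissible $f$ has, at every point of $\W$, a directional derivative of some order $j\le q$ with modulus at least $1/q$. Otherwise Montel's theorem would give a limit of admissible functions that vanishes to infinite order at a point of $\W$. That limit would vanish on all of $\W$, contradicting $\max_\W|f|\ge c_0$.

By Cauchy's estimates, the same derivative has modulus at least $1/(2q)$ on a real ball of fixed radius around the point. Cover $\W$ by a bounded number of such balls. On a ball with $j=0$ the sublevel set is empty for small $s$. For $j\ge1$ we use the one-dimensional estimate of \cite{ccw}: if a real function satisfies $|g^{(j)}|\ge\lambda$ on an interval, then $\{|g|\le s\}$ has length at most $C_j(s/\lambda)^{1/j}$. Apply it on the lines parallel to the chosen direction and integrate over the lines. The total volume is at most $Cs^{1/q}$. \qed

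\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $\zeta$ be an independent random vector with a Schwartz density whose Fourier transform is supported in the unit ball. Put $s'=t^{-K-d-3}$, and let $p$ and $p'$ be the densities of $Z+s'\zeta$ and $Z'+s'\zeta$.

The Fourier transform of $p-p*\psi_s$ is supported in $1/s\le\|\xi\|\le1/s'$, where it is negligible. So $p-p*\psi_s$ is uniformly negligible. Both $p$ and $p*\psi_s$ have negligible $L^1$ norm outside a fixed ball, so the difference is also negligible in $L^1$. The same holds for $p'$. Convolution with a probability density does not increase the $L^1$ norm, and therefore
\[
\|p-p'\|_1\le\|(\law Z-\law Z')*\psi_s\|_1+O(1/t).
\]

It remains to remove $\zeta$. The uniform estimate gives $\|p\|_\infty\le Cs^{-d}\le Ct^d$. If $[Z]_K\ne[Z+s'\zeta]_K$, then either $\|\zeta\|>t$, which has negligible probability, or $Z+s'\zeta$ lies within $ts'$ of a wall of the rounding grid. Inside a fixed ball such points have volume $O(t^{K+1}s')=O(t^{-d-2})$, and hence probability $O(t^{-2})$. The same holds for $Z'$, which proves the first claim.

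The second claim follows from $\|\psi_s(\cdot-h)-\psi_s(\cdot-h')\|_1\le\|\nabla\psi\|_1\|h-h'\|/s$. \qed

\end{document}
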